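# On Regret with Multiple Best Arms in Reactive Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit problems with $n$ arms, $m$ of which are best, when $n$ may far exceed the horizon $T$ and rewards may *react* to the learner's past play. Without reaction, a random subset of about $n/m$ arms is enough, and the minimax regret is of order $\sqrt{Tn/m}$. We determine what replaces this rate for *every* class of reactions. At accuracy $\epsilon$, the effective number of arms is multiplied by the fat-shattering dimension of the convex hull of the class, and capped at $n$. Up to polylogarithmic factors in $T$, this one quantity gives both the minimax regret and the whole Pareto frontier for adapting to an unknown $m$. A single algorithm, which knows nothing about the reactions, attains the frontier for all classes. Given the optimal reward, a variant is near minimax optimal for all classes and all hardness levels at once. As an application, we show that the query complexity of weak $\epsilon$-approximate $\sigma$-smooth Nash equilibria in zero-sum games is $\widetilde\Theta(\sigma^{-1}\epsilon^{-4})$.

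## 1 Introduction

When a bandit problem has more arms than rounds and no known structure, learning relies on good arms being plentiful. Zhu and Nowak [1] made this precise for stochastic bandits. If $m$ of the $n$ arms are best, the problem behaves like one with $n/m$ arms. Not knowing $m$ has a polynomial price, and knowing the best mean removes that price.

These results use the fact that randomly sampled arms remain representative of all arms. This can fail in the applications that motivate them. A user tires of the genre that keeps being recommended, and a competitor learns to counter the moves it keeps seeing. The best arms that the learner found then become worse *because* it found them, while most best arms are untouched. An unrestricted environment can spoil every arm that is pulled, so that abundance is useless. But real environments have limited means: they respond to genres, or along a few directions, or with one of finitely many countermoves. We ask how much reaction can be tolerated, at what cost, and whether the learner must know how the environment reacts.

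### 1.1 Contributions and paper organization

Section 2 defines environments whose reactions come from an arbitrary class $\mathcal F$, and an effective number of arms based on the fat-shattering dimension $\mathrm{fat}(\epsilon)$ of the convex hull of $\mathcal F$. Section 3 gives an algorithm with one parameter $B$ that uses neither $m$ nor $\mathcal F$. Section 4 proves matching lower bounds for every $\mathcal F$, every $T$ and every $m\le n/80$. In particular, any algorithm is dominated by ours for some $B$, at all these $m$ simultaneously and up to a factor $O(\log^4T)$. Section 5 removes the price of adaptation when the optimal reward is known. Section 6 treats zero-sum games. Proofs are in the Appendix.

The table lists special cases, with $K=n/m$ and logarithms omitted. The third column is to be capped at $\min\{\sqrt{nT},T\}$ and the fourth at $\min\{nT/B,T\}$. The first row recovers the rates of [1].

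| Reactions $\mathcal F$ | $1+\mathrm{fat}(\epsilon)$ | Minimax regret | Frontier: $B$ plus |
|---|---|---|---|
| none | $1$ | $\sqrt{KT}$ | $KT/B$ |
| linear space of dimension $r$ | $r$ | $\sqrt{KrT}$ | $KrT/B$ |
| thresholds on a line | $1/\epsilon$ | $K^{1/3}T^{2/3}$ | $T(K/B)^{1/2}$ |
| 1-Lipschitz, $[0,1]^p\to[0,1]$ | $\epsilon^{-p}$ | $K^{\frac1{2+p}}T^{\frac{1+p}{2+p}}$ | $T(K/B)^{\frac1{1+p}}$ |
| worst $d$ functions into $[0,1]$ | $\min\{d,\epsilon^{-2}\}$ | $\min\{\sqrt{KdT},K^{1/4}T^{3/4}\}$ | $\min\{KdT/B,\,T(K/B)^{1/3}\}$ |
| unrestricted | $\infty$ | $\sqrt{nT}$ | $nT/B$ |

Thresholds have VC dimension one and infinite Littlestone dimension, so neither of these dimensions predicts their $T^{2/3}$ rate.

### 1.2 Related work

**Many best arms.** Following [1], de Heide et al. [2] obtained gap-dependent bounds, and Ji et al. [3, 4] determined the minimax regret for all $m$, first up to logarithms and then up to constants. These works consider fixed reward distributions. Our benchmark is a form of quantile or smooth regret [5, 6, 7]. Smooth regret for contextual bandits is studied in [7] using a regression oracle for a known model class, which our learner does not have.

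**Adaptivity to unknown parameters.** Lattimore [8] characterized unequal regret guarantees across arms. Locatelli and Carpentier [9] and Hadiji [10] developed the impossibility of adaptation, the use of the optimal value, and Pareto optimal rates for continuum-armed bandits. Our update rule combines implicit exploration [11] with multi-scale learning rates [12]. Its guarantee for individual arms (Lemma 1) is a routine combination of those ideas.

**Adaptive adversaries.** Hanneke and Wang [13] study when sublinear regret is possible for a known class of reward functions. We study rates when the mean rewards are arbitrary and only their dependence on past play is restricted. Switching off a bonus after a fixed number of pulls, as in our Theorem 2, is used for example by Bacchiocchi et al. [14]. Theorem 3 needs a different construction. Our sampling argument uses double sampling for $\epsilon$-nets [15] and the covering bound of Alon et al. [16].

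**Large games.** Zero-sum games can be solved approximately with a number of queries nearly linear in the number of actions [18]. Daskalakis et al. [19] introduced smooth Nash equilibria, and showed that the weak version can be found with a number of queries independent of the number of actions. For two players, their Theorem 4.1 gives $\widetilde O(\sigma^{-3}\epsilon^{-6})$.

## 2 Problem statement and notation

Let $T\ge2$ and $L=1+\log T$. The letters $c,C$ denote positive universal constants that may change between occurrences.

Let $\mathcal F$ be a nonempty class of real functions on a set $\mathcal Z$. Before play, an *$\mathcal F$-environment* fixes features $z_1,\dots,z_n\in\mathcal Z$ and arbitrary baselines $b_1,\dots,b_T\in\mathbb R^n$. In round $t$, having seen all past actions and rewards, it chooses a reaction $f_t\in\mathrm{conv}\,\mathcal F$ such that
$$\mu_t(i)=b_t(i)+f_t(z_i)\in[0,1]\qquad\text{for all }i\in[n].$$
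The learner simultaneously chooses $A_t\in[n]$, and observes only a reward $X_t\in[0,1]$ with conditional mean $\mu_t(A_t)$. The convex hull appears because an environment may draw its reaction at random. A singleton $\mathcal F$ covers stochastic bandits and all oblivious adversaries.

For $y\in\mathbb R^n$ and $1\le m\le n$, let $\mathrm{top}_m(y)$ be the maximum of $\langle u,y\rangle$ over probability vectors $u$ with entries at most $1/m$. For integer $m$, this is the average of the $m$ largest entries of $y$. The regret is
$$R_T(m)=\mathbb E\Big[\mathrm{top}_m\Big(\sum_{t=1}^T\mu_t\Big)-\sum_{t=1}^TX_t\Big].$$

Our upper bound holds in every $\mathcal F$-environment. Our lower bounds hold already when there are $m$ best arms in a literal sense. Let $\mathcal H(m)$ be the set of $\mathcal F$-environments with Bernoulli rewards, a baseline that is constant in time, and a number $\mu_\star$ such that on every history:

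- no mean ever exceeds $\mu_\star$;
- at least $m$ arms have mean $\mu_\star$ in *every* round (which arms may depend on the history).

On $\mathcal H(m)$, the regret equals $R_T=T\mu_\star-\mathbb E\sum_tX_t$, as in [1]. The class shrinks as $m$ grows, and it contains every stationary Bernoulli instance with at least $m$ best arms.

**Effective number of arms.** Points $z^1,\dots,z^s$ are *$\epsilon$-shattered* by a class if there are levels $h_1,\dots,h_s$ such that, for every $\xi\in\{\pm1\}^s$, some $f$ in the class has $\xi_g(f(z^g)-h_g)\ge\epsilon$ for all $g$. The supremum of such $s$ is the fat-shattering dimension $\mathrm{fat}_\epsilon$. Write $\mathrm{fat}(\epsilon)=\mathrm{fat}_\epsilon(\mathrm{conv}\,\mathcal F)$ and
$$N_m(\epsilon)=\min\Big\{n,\ \frac nm\big(1+\mathrm{fat}(\epsilon)\big)\Big\}.$$
For $B\ge1$, define two critical accuracies:
$$\epsilon_m^\star=\sup\{\epsilon\in(0,1]:N_m(\epsilon)\ge\epsilon^2T\},\qquad \epsilon_m(B)=\sup\{\epsilon\in(0,1]:N_m(\epsilon)\ge\epsilon B\}.$$
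Since $N_m\ge1$ is non-increasing, both sets are intervals starting at $0$, with $\epsilon_m^\star\ge T^{-1/2}$ and $\epsilon_m(B)\ge1/B$. Moreover,
$$T\epsilon_m(B)\le B\qquad\text{whenever }B\ge T\epsilon_m^\star.\tag{1}$$
Indeed, if $B/T<\epsilon'<\epsilon\le1$, then $N_m(\epsilon)\le N_m(\epsilon')<\epsilon'^2T$. Letting $\epsilon'\downarrow B/T$ gives $N_m(\epsilon)\le B^2/T<\epsilon B$.

## 3 An adaptive algorithm

Algorithm 1 draws a long random list of arms and competes with all of them, giving weaker guarantees to later positions.

> **Algorithm 1: List-IX**
>
> **Input:** horizon $T$ and parameter $B\in[\sqrt T,T]$.
>
> 1. Draw $I_1,\dots,I_T$ independently and uniformly from $[n]$. For $j\in[T]$, set $\eta_j=B/(jT)$ and $q_1(j)\propto j^{-2}$.
> 2. In round $t$, draw $J_t\sim q_t$, pull $A_t=I_{J_t}$, and observe $X_t$.
> 3. Set
> $$\hat\ell_t(j)=\frac{(1-X_t)\mathbf 1\{J_t=j\}}{q_t(j)+\eta_j},\qquad q_{t+1}(j)=q_t(j)\,e^{\eta_j(\zeta_t-\hat\ell_t(j))},$$
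> where $\zeta_t$ is the unique number making $q_{t+1}$ sum to one.

### 3.1 Analysis and discussion

The regret against position $j$ is $O(L(B+jT/B))$. It is therefore enough that the list contain an arm whose average reward, less a penalty of order $Lj/B$, is close to the benchmark. The environment can learn the list and respond to it, so this must hold for all reactions at once.

Two observations make this possible. First, the benchmark depends only on the time-averaged reaction, which is a single element of $\mathrm{conv}\,\mathcal F$. This is why no sequential dimension appears.

Second, a penalty linear in $j$ handles rare arms correctly. Arms with advantage $\gamma$ and frequency $\phi$ contribute about $K\gamma\phi$ to the benchmark. Whatever the reaction, one of them appears by about position $\mathrm{fat}/\phi$. So either its advantage pays for its position, or the contribution is at most about $K\cdot\mathrm{fat}/B$.

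**Theorem 1.** *There is a universal constant $C_1\ge1$ such that, for every $\mathcal F$, every $\mathcal F$-environment and every $m\in[n]$, List-IX satisfies*
$$R_T(m)\le C_1L^4\big(B+T\epsilon_m(B)\big).$$
*With probability at least $1-3T^{-2}$, the same quantity bounds $\mathrm{top}_m(\sum_{t\le\tau}\mu_t)-\sum_{t\le\tau}X_t$ for all $\tau\le T$.*

By (1), the choice $B=T\epsilon_m^\star$ gives regret $O(L^4T\epsilon_m^\star)$.

**Remark 1.** Unequal treatment of the sampled arms is useful even when $m$ is known. A plain subsample of size $k$ can miss a $1/k$ fraction of arms that gain a constant advantage under some reaction. Balancing $T/k$ against $\sqrt{kT}$ gives only $T^{2/3}$, whereas Theorem 1 gives $\widetilde O(\sqrt T)$ for bounded $K$ and any fixed finite $\mathcal F$.

## 4 Lower bound and Pareto optimality

### 4.1 Lower bound

Throughout this section, $\mathcal F$ is arbitrary and may be known to the algorithm. The first bound needs only a simple form of fatigue: a group of arms gets worse once it has been pulled often.

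**Theorem 2.** *Let $m\le n/80$. There is a finite subset of $\mathcal H(m)$ on which every algorithm has worst-case regret at least $cT\epsilon_m^\star$. Its members share the same $\mu_\star$, features and reaction rule, and this rule depends only on past actions.*

Thus the minimax regret is $\widetilde\Theta(T\epsilon_m^\star)$, and revealing the features and reactions does not improve it. In particular, for fixed $n/m\ge80$, regret $o(T)$ uniformly in $n$ is possible if and only if $\mathrm{fat}(\epsilon)<\infty$ for all $\epsilon>0$.

The second bound gives the price of not knowing $m$.

**Theorem 3.** *Let $m\le n/80$ and $B\ge1$. If an algorithm has regret at most $B$ on every stationary Bernoulli instance with at least $n/2$ best arms, then*
$$\sup_{\mathcal H(m)}R_T\ge c\,T\epsilon_m(B).$$

Placing many copies of the construction of [1] side by side does not prove this, because the learner could inspect one copy to find out whether rare good arms exist. We instead give each good arm an equally likely mirror image, whose mean reacts to its own rewards. The two likelihood ratios average to exactly one. As long as the environment can withdraw the arms that start to look good, the learner gets no evidence at all that better arms exist.

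### 4.2 Pareto optimality

The three theorems identify all achievable guarantees.

**Theorem 4.** *Fix $\mathcal F$, $T$, $n\ge80$ and any algorithm, and let $\rho(m)$ be its worst-case regret on $\mathcal H(m)$. There is a $B\in[\sqrt T,T]$ such that*
$$\rho(m)\ge c\big(B+T\epsilon_m(B)\big)\qquad\text{for all }m\le n/80.$$
*Hence List-IX with this $B$ has $R_T(m)\le CL^4\rho(m)$ for all these $m$, in every $\mathcal F$-environment.*

Following [1, 10], say that an algorithm achieves a non-decreasing *rate function* $\theta:[0,1]\to[0,1]$ if, for all $\alpha$ and all $\delta>0$, its worst-case regret over all $\mathcal H(m)$ with $n/m\le80T^\alpha$ is $O(T^{\theta(\alpha)+\delta})$. An achieved rate function is *Pareto optimal* if no different achieved one is pointwise at most as large.

**Corollary 1.** *Suppose $1+\mathrm{fat}(\epsilon)\asymp\epsilon^{-p}$ on $(0,1]$ for some $p\ge0$. The Pareto optimal rate functions are exactly*
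$$\theta_\beta(\alpha)=\min\Big\{\max\Big\{\beta,\ 1+\frac{\alpha-\beta}{1+p}\Big\},\,1\Big\},\qquad \frac{1+p}{2+p}\le\beta<1.$$

For $p=0$, these are the rates of MOSS++ [1].

## 5 Learning with extra information

Suppose the learner knows a number $v\in[0,1]$ such that, for some unknown $m$ and on every history,
$$\mathrm{top}_m\Big(\sum_{t\in I}\mu_t\Big)\ge v|I|\qquad\text{for every interval }I\subseteq[T].\tag{2}$$
This holds on $\mathcal H(m)$ with $v=\mu_\star$. As in [1, 9], the point is that the shortfall from $v$ is observable.

### 5.1 Algorithm

> **Algorithm 2: Doubling**
>
> **Input:** horizon $T$ and target $v$. Set $B=\sqrt T$.
>
> 1. Start a fresh copy of List-IX with inputs $T$ and $B$.
> 2. When $\sum(v-X_t)$ over the rounds of this copy exceeds $2C_1L^4B$, double $B$ and return to step 1.

### 5.2 Analysis

**Theorem 5.** *For every $\mathcal F$, every $m$ and every $\mathcal F$-environment satisfying (2), Algorithm 2 has*
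$$Tv-\mathbb E\sum_{t=1}^TX_t\le CL^4\,T\epsilon_m^\star.$$

By Theorem 2, this is optimal up to $O(L^4)$ for $m\le n/80$. One number therefore suffices to adapt to $m$ and to the entire function $\mathrm{fat}(\cdot)$.

## 6 Application to zero-sum games

**Repeated play.** Consider an unknown game $G\in[0,1]^{n\times d}$ of rank $r\ge1$ and value $v$. Suppose some maximin strategy puts mass at most $1/m$ on each row. For $d=1$, this says that there are at least $m$ best arms. Taking $\mathcal F$ to be the set of columns, (2) holds against any opponent. By Theorem 5 and Appendix D.1, a row player who knows only $v$ and sees only its own payoffs earns in expectation at least
$$Tv-CL^4\min\big\{\sqrt{KrT},\ (K\log 2d)^{1/4}T^{3/4}\big\}.$$

**Smooth equilibria.** Let $G\in[-1,1]^{n\times n}$ and $\sigma\in[1/n,1]$. A pair of mixed strategies $(x,w)$ is a *weak $\epsilon$-approximate $\sigma$-smooth Nash equilibrium* [19] if
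$$\mathrm{top}_{\sigma n}(Gw)\le x^\top Gw+\epsilon,\qquad \mathrm{top}_{\sigma n}(-G^\top x)\le-x^\top Gw+\epsilon.\tag{3}$$

**Theorem 6.** *For $\epsilon\in(0,1]$, such a pair can be found with probability $2/3$ by querying $O(\sigma^{-1}\epsilon^{-4}\log^4(2/(\sigma\epsilon)))$ entries of $G$. For $\sigma\le1/64$, $\epsilon\le1/10$ and all sufficiently large $n$, every algorithm that succeeds with probability $2/3$ needs $\Omega(\sigma^{-1}\epsilon^{-4})$ queries in the worst case.*

The lower bound concerns exact queries to a fixed matrix, so it needs its own proof. The mechanism is the same as before. A strategy must spread over $\epsilon^{-2}$ good rows to withstand a response, and each good row costs $\sigma^{-1}\epsilon^{-2}$ queries to find.

## 7 Conclusion

A reactive environment forces the learner to find about $1+\mathrm{fat}(\epsilon)$ best arms instead of one. This determines the minimax regret and the price of adaptation for every class of reactions, and the learner need not know the class. We leave open the logarithmic factors, the range $m>n/80$, and the Pareto frontier when features are visible, since Theorem 3 (unlike Theorem 2) uses hidden features.

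## A Omitted proofs for Section 3

### A.1 Regret against the list

**Lemma 1.** *With probability at least $1-2T^{-2}$, for all $\tau,j\in[T]$,*
$$\sum_{t\le\tau}\big(\mu_t(I_j)-X_t\big)\le7L\,(B+jT/B).$$

*Proof.* Fix $j$ and define
$$\Phi_t=\sum_k\frac{q_t(k)}{\eta_k}-\frac{\log q_t(j)}{\eta_j}\ge0,\qquad W_t=\sum_k\eta_k\hat\ell_t(k)\in[0,1].$$
Let $\tilde q(k)=q_t(k)e^{-\eta_k\hat\ell_t(k)}=q_{t+1}(k)e^{-\eta_k\zeta_t}$. The inequality $1-e^{-x}\le x$ gives
$$\sum_k\frac{q_{t+1}(k)-\tilde q(k)}{\eta_k}\le\zeta_t.$$
We have $q_t(k)\hat\ell_t(k)\le1$ and $\langle q_t,\hat\ell_t\rangle=1-X_t-W_t$. So $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\sum_k\frac{\tilde q(k)-q_t(k)}{\eta_k}\le-(1-X_t)+\tfrac32W_t.$$
The logarithmic term of $\Phi_t$ changes by $\hat\ell_t(j)-\zeta_t$. Adding these three relations and summing over $t$,
$$\sum_{t\le\tau}(1-X_t)\le\Phi_1+\tfrac32\sum_{t\le\tau}W_t+\sum_{t\le\tau}\hat\ell_t(j).\tag{4}$$

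We bound each term. Since $1/(2k^2)\le q_1(k)\le1/k^2$ and $T/B\le B$, we have $\Phi_1\le BL+2L/\eta_j$.

Let $\mathbb E_t$ condition on the list, the past and $\mu_t$. Then $\mathbb E_tW_t\le\sum_k\eta_k\le BL/T$. As $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(\sum_{t\le T}W_t)\le e^{2BL}$. Thus $\sum_tW_t\le2BL+2L$ except with probability $T^{-2}$.

Finally, put $u=\eta_j(1-X_t)\mathbf 1\{J_t=j\}/q_t(j)$. Then $\eta_j\hat\ell_t(j)\le u/(1+u)\le\log(1+u)$, so $\mathbb E_te^{\eta_j\hat\ell_t(j)}\le e^{\eta_j(1-\mu_t(I_j))}$. By Ville's inequality and a union bound over $j$, except with probability $T^{-2}$,
$$\sum_{t\le\tau}\hat\ell_t(j)\le\sum_{t\le\tau}(1-\mu_t(I_j))+3L/\eta_j\qquad\text{for all }\tau,j.$$
Substituting in (4) proves the lemma. ∎

### A.2 The list is good for all reactions at once

We regard vectors as functions of their coordinates, and use the following covering bound ([16]; see [17, Theorem 12.8]). For $\gamma\in(0,1]$, every $\mathcal V\subseteq[0,1]^k$ has a $\gamma$-cover $\mathcal C$ in the sup norm with
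$$\log|\mathcal C|\le C\big(1+\mathrm{fat}_{\gamma/4}(\mathcal V)\big)\log^2(2k/\gamma).$$
Translating a class or repeating a coordinate does not increase its fat-shattering dimension.

**Lemma 2.** *Fix $k\in[T]$, $\gamma\in[1/T,1]$ and $\mathcal Y\subseteq[0,1]^n$ with $\mathrm{fat}_{\gamma/4}(\mathcal Y)\le D$. With probability at least $1-T^{-4}$, every $y\in\mathcal Y$ satisfies*
$$\frac1n\Big|\Big\{i:y(i)>\max_{j\le k}y(I_j)+2\gamma\Big\}\Big|\le\frac{C(1+D)L^2}{k}.$$

*Proof.* Call the right side $\phi$, and take $C\ge8$, so that $\phi k\ge8$. Draw an independent sample $I_1',\dots,I_k'$. Let $E$ be the event that, for some $y\in\mathcal Y$, at least $\phi k/2$ of the values $y(I'_j)$ exceed $\max_{j\le k}y(I_j)+2\gamma$. Given a first sample for which the claim fails, $E$ has probability at least $1/2$ by Chebyshev's inequality. So the failure probability is at most $2\,\mathbb P(E)$.

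Swapping each pair $(I_j,I_j')$ independently with probability $1/2$ preserves the joint law. Condition on the $2k$ arms before swapping, and let $\mathcal C$ be a $\gamma$-cover of the restriction of $\mathcal Y$ to these positions. On $E$, some vector in $\mathcal C$ has at least $\lceil\phi k/2\rceil$ entries in the second sample that strictly exceed all its entries in the first. Its $\lceil\phi k/2\rceil$ largest entries, with ties broken in advance, then all fall in the second sample. For a fixed vector this has probability at most $2^{-\phi k/2}$.

The covering bound gives $\log|\mathcal C|=O((1+D)L^2)$. Hence $2|\mathcal C|2^{-\phi k/2}\le T^{-4}$ when $C$ is large. ∎

For any $y\in\mathbb R^n$, $M\in\mathbb R$ and $g>0$,
$$\mathrm{top}_m(y)\le M+g+\frac1m\sum_{a\ge0}2^ag\,\big|\{i:y(i)>M+2^ag\}\big|.\tag{5}$$
This follows by averaging the pointwise bound $y(i)-M\le g+\sum_{a\ge0}2^ag\,\mathbf 1\{y(i)-M>2^ag\}$.

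**Lemma 3.** *Fix $m$ and $\mathcal Y\subseteq[0,1]^n$ with $\mathrm{fat}_\gamma(\mathcal Y)\le\mathrm{fat}(\gamma)$ for all $\gamma$. Let $\lambda=7L/B$. With probability at least $1-T^{-3}$, every $y\in\mathcal Y$ satisfies*
$$\mathrm{top}_m(y)\le\max_{j\le T}\{y(I_j)-\lambda j\}+CL^4\epsilon_m(B).$$

*Proof.* Let $\epsilon=2\epsilon_m(B)\ge1/B$, and let $M=M(y)$ denote the maximum in the statement. Note that $M\ge-\lambda\ge-7L\epsilon$. If $\epsilon>1/(5L)$, the claim follows from $\mathrm{top}_m(y)\le1$. Otherwise $\epsilon\le1$, so $N_m(\epsilon)<\epsilon B$.

*Case 1: $N_m(\epsilon)=n$.* Put $k=\lceil4nL\rceil\le5L\epsilon B\le T$. Except with probability $ne^{-4L}\le T^{-3}$, every arm occurs among $I_1,\dots,I_k$. Then $\mathrm{top}_m(y)\le M+\lambda k\le M+35L^2\epsilon$.

*Case 2: $N_m(\epsilon)=\frac nm(1+D)$ with $D=\mathrm{fat}(\epsilon)$.* For $a\ge0$ set $\gamma_a=2^a\cdot7L\epsilon\ge\max\{\lambda,4\epsilon\}$. At most $1+\log_2T\le\min\{2L,T\}$ indices have $\gamma_a\le1$. For each of them, apply Lemma 2 with $\gamma_a$ and
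$$k_a=\lfloor\gamma_a/\lambda\rfloor\in[\gamma_a/(2\lambda),\,T].$$
All these applications succeed with probability at least $1-T^{-3}$.

By the definition of $M$, we have $\max_{j\le k_a}y(I_j)\le M+\gamma_a$. Therefore
$$\big|\{i:y(i)>M+3\gamma_a\}\big|\le Cn(1+D)L^2\lambda/\gamma_a.$$
When $\gamma_a>1$ this set is empty, since $M\ge-\gamma_a$. Now (5) with $g=3\gamma_0$ gives
$$\mathrm{top}_m(y)\le M+21L\epsilon+CN_m(\epsilon)L^3\lambda\le M+CL^4\epsilon.\qquad∎$$

### A.3 Proof of Theorem 1

For each $\tau\le T$, convexity shows that $y=T^{-1}\sum_{t\le\tau}\mu_t$ lies in
$$\mathcal Y_\tau=[0,1]^n\cap\Big\{\frac1T\sum_{t\le\tau}b_t+\frac\tau T\big(f(z_i)\big)_{i\in[n]}:f\in\mathrm{conv}\,\mathcal F\Big\}.$$
This set does not depend on the list, and $\mathrm{fat}_\gamma(\mathcal Y_\tau)\le\mathrm{fat}(\gamma)$. With probability at least $1-3T^{-2}$, Lemma 1 holds and Lemma 3 holds for every $\mathcal Y_\tau$. On this event,
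$$\begin{aligned}\mathrm{top}_m\Big(\sum_{t\le\tau}\mu_t\Big)&\le\max_j\Big\{\sum_{t\le\tau}\mu_t(I_j)-\frac{7LjT}{B}\Big\}+CL^4T\epsilon_m(B)\\&\le\sum_{t\le\tau}X_t+7LB+CL^4T\epsilon_m(B).\end{aligned}$$
The complementary event adds at most $3/T$ to the expected regret. ∎

## B Omitted proofs for Section 4

### B.1 Common construction

We begin with two standard facts.

**Lemma 4.** *Suppose a convex class $\epsilon$-shatters finitely many points $z^g$, with levels $h_g$. For any numbers $u_g\in[-\epsilon,\epsilon]$, some $f$ in the class has $f(z^g)=h_g+u_g$ for all $g$.*

*Proof.* Take one function for each sign pattern, and let $P$ be the convex hull of the vectors $(f(z^g)-h_g)_g$. In any direction $x$, the pattern matching the signs of $x$ shows that $\max_{u\in P}\langle x,u\rangle\ge\epsilon\|x\|_1$. So no point of the cube can be strictly separated from $P$. ∎

**Lemma 5.** *Let $0<\Delta\le1/4$, and fix a stopping time bounded by $T$. In a Bernoulli environment $0$, suppose $k$ disjoint sets of arms have mean $1/2$ up to that time. Environment $a\in[k]$ is the same, except that set $a$ has its means raised by $\Delta$. Let $U_a$ count the pulls of set $a$ up to the stopping time, and suppose $U=\sum_aU_a\le u$. Then*
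$$\frac1k\sum_a\mathbb E_aU_a\le u\Big(\frac1k+\sqrt{\frac{2\Delta^2\,\mathbb E_0U}{k}}\Big).$$

*Proof.* By the chain rule, the laws of the stopped histories satisfy $\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le4\Delta^2\,\mathbb E_0U_a$. Pinsker's inequality gives $\mathbb E_aU_a\le\mathbb E_0U_a+u\sqrt{2\Delta^2\,\mathbb E_0U_a}$. Average over $a$ and use concavity. ∎

Both lower bounds start from some $\epsilon\in(0,1]$ and an integer $0\le D\le\min\{m,\mathrm{fat}(\epsilon)\}$. Set
$$s=\begin{cases}D-1,&D\ge129,\\1,&D\le128,\end{cases}\qquad k=\Big\lfloor\frac n{10m}\Big\rfloor\ge8,\qquad \Delta=2^{-24}\epsilon.$$
Since $n/m\le20k$ and $1+D\le129s$,
$$\frac nm(1+D)\le2580\,ks.\tag{6}$$
Form $s$ disjoint *blocks*, each made of $k$ *cells* of $\lceil4m/s\rceil\le5m/s$ arms. The blocks use at most $n/2$ arms. Any collection of at least $s/4$ cells contains at least $m$ arms.

If $s>1$, fix points $z^0,\dots,z^s$ that are $\epsilon$-shattered by $\mathrm{conv}\,\mathcal F$. By Lemma 4, after absorbing the levels into the baseline, an environment can shift all arms with feature $z^g$ by any amount in $[-\epsilon,\epsilon]$, separately for each $g$ and each round. If $s=1$, the environments below are stationary and need no shattering.

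### B.2 Proof of Theorem 2

Take $\epsilon=\epsilon_m^\star/2$ and $D=\min\{m,T,\mathrm{fat}(\epsilon)\}$. Then
$$\epsilon^2T\le\min\{N_m(\epsilon),T\}\le\frac nm(1+D)\le2580\,ks.$$
Choose one special cell in each block, independently and uniformly. Special cells start with mean $\mu_\star=1/2+\Delta$, and all other arms with mean $1/2$. Once a block has been pulled $\tau=\lceil2T/s\rceil\le3T/s$ times, all its means drop by $\Delta$.

For $s=1$ this never happens. For $s>1$, we realize it by giving block $g$ the feature $z^g$ and the remaining arms the feature $z^0$. At most $s/2$ blocks ever drop, so each of these environments lies in $\mathcal H(m)$. They differ only in their baselines.

Let $V_g$ count the pulls of the special cell among the first $\tau$ pulls of block $g$. Fix the special cells of the other blocks, and apply Lemma 5, stopping at the $\tau$-th pull of block $g$ or at time $T$. This gives
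$$\mathbb EV_g\le\tau\Big(\frac18+\sqrt{\frac{6\Delta^2T}{ks}}\Big)\le\frac\tau6.$$
Hence $\sum_g\mathbb EV_g\le T/2$. Every pull not counted by some $V_g$ has regret at least $\Delta$. The average regret is thus at least $\Delta T/2$. ∎

### B.3 Proof of Theorem 3

Take $\epsilon=\epsilon_m(B)/2$ and $D=\min\{m,\mathrm{fat}(\epsilon)\}$. By (6), $\epsilon B\le N_m(\epsilon)\le2580\,ks$.

In the stationary *null instance*, arms in blocks have mean $1/2$ and all other arms have mean $1/2+\Delta/2$. It has at least $n/2$ best arms. Let $U_a$ count the pulls of cell $a$, and let $U=\sum_aU_a$. The hypothesis gives $\mathbb E_0U\le2B/\Delta$, so
$$\Delta^2\,\mathbb E_0U\le2B\Delta\le ks/2304.\tag{7}$$

If $s=1$, raise the mean of a uniformly chosen cell to $1/2+\Delta$. This instance lies in $\mathcal H(m)$. By Lemma 5 and (7), that cell gets at most $T/2$ pulls on average, so the average regret is at least $\Delta T/4$. From now on, $s\ge128$.

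**Step 1: the alternatives.** Give each cell $a$ a score $\Lambda_a$, initially $1$. The cell is *live* while $\Lambda_a<3/2$. When an arm in a live cell is pulled and returns $X\in\{0,1\}$, the score becomes
$$\Lambda_a'=\Lambda_a\big(1+2\Delta(2X-1)\big).$$
Otherwise the score does not change. The scores are functions of the history.

Independently and uniformly, choose a special cell $a_g$ in each block $g$ and a sign $\xi_g\in\{\pm1\}$. Means are as in the null instance, except that a live special cell has mean
$$\frac12+\Delta\quad\text{if }\xi_g=+1,\qquad\qquad\frac12-\Delta\,\frac{\Lambda_{a_g}}{2-\Lambda_{a_g}}\quad\text{if }\xi_g=-1.$$
These shifts have size at most $3\Delta\le\epsilon$. So this is an $\mathcal F$-environment, with feature $z^g$ on cell $a_g$ and $z^0$ on all other arms. No mean exceeds $\mu_\star=1/2+\Delta$.

**Step 2: the mixture equals the null.** The likelihood ratio of $\mathrm{Ber}(1/2+u)$ to $\mathrm{Ber}(1/2)$ is $1+2u(2X-1)$. A pull of a live special cell therefore contributes the factor $\Lambda'/\Lambda$ if its sign is positive, and $(2-\Lambda')/(2-\Lambda)$ if its sign is negative. These factors telescope. In terms of the final scores, the likelihood ratio of the whole history against the null is
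$$\prod_{g=1}^s\big(1+\xi_g(\Lambda_{a_g}-1)\big).$$
Its average over the signs is exactly $1$. Thus, under the mixture, the history has law $\mathbb P_0$ and is independent of $(a_1,\dots,a_s)$. In particular, the number $U_{\rm sp}$ of pulls of special cells has $\mathbb EU_{\rm sp}\le T/k\le T/8$.

**Step 3: most special cells stay live.** Under $\mathbb P_0$, each score is a martingale that moves by at most $3\Delta$ per pull of its cell. Its final value therefore satisfies $\mathbb E_0(\Lambda_a-1)^2\le9\Delta^2\,\mathbb E_0U_a$. By Chebyshev's inequality, cell $a$ ceases to be live with probability at most $36\Delta^2\,\mathbb E_0U_a$.

Let $V$ count the special cells that cease to be live. By Step 2 and (7),
$$\mathbb EV\le36\Delta^2\,\mathbb E_0U/k\le s/64.$$
Let $S$ count the positive signs, and let $E=\{S\ge3s/8,\ V<s/8\}$. The inequalities of Chebyshev and Markov give $\mathbb P(E)\ge1-16/s-1/8\ge3/4$. On $E$, more than $s/4$ positive special cells stay live throughout.

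**Step 4: membership in $\mathcal H(m)$.** We modify the environments so that they have $m$ best arms on every history. If $S<3s/8$, substitute any member of $\mathcal H(m)$. Otherwise, from the first round in which fewer than $s/4$ positive special cells are live, repeat the previous round's means forever. At least $s/4$ cells then have mean $\mu_\star$ in all rounds, so the modified environment lies in $\mathcal H(m)$.

Couple the original and modified interactions until a modification takes effect. On $E$ none does, and every pull outside the special cells costs at least $\Delta/2$. Off $E$, the gap of every pull is still nonnegative. The average regret is therefore at least
$$\frac\Delta2\,\mathbb E\big[\mathbf 1_E(T-U_{\rm sp})\big]\ge\frac\Delta2\Big(\frac{3T}4-\frac T8\Big)\ge\frac{\Delta T}4.\qquad∎$$

### B.4 Proofs of Theorem 4 and Corollary 1

For Theorem 4, let $m_0=\lfloor n/80\rfloor$ and $B=\max\{\rho(m_0),\sqrt T\}\le T$. Theorem 2 gives $\rho(m_0)\ge c\sqrt T$. Hence $\rho(m)\ge\rho(m_0)\ge cB$ for all $m\le m_0$. Stationary Bernoulli instances with at least $n/2$ best arms belong to $\mathcal H(m_0)$, so Theorem 3 also gives $\rho(m)\ge cT\epsilon_m(B)$. The last claim follows from Theorem 1. ∎

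For Corollary 1, when $n\ge\max\{B,T\}$ the cap in $N_m$ is irrelevant, and
$$\epsilon_m(B)\asymp\min\{1,(K/B)^{1/(1+p)}\},\qquad\epsilon_m^\star\asymp\min\{1,(K/T)^{1/(2+p)}\}.$$
For smaller $n$ these remain upper bounds. So List-IX with $B=T^\beta$ achieves $\theta_\beta$.

Conversely, suppose $\theta$ is achieved, and put $\beta=\theta(0)$. Take $m=T^2$ and $n=80m\lfloor T^\alpha\rfloor$. Theorem 2 at $\alpha=0$ gives $\beta\ge(1+p)/(2+p)$. Theorem 3 with $B=T^{\beta+\delta}$, large $T$ and $\delta\downarrow0$ gives $\theta(\alpha)\ge\min\{1,1+(\alpha-\beta)/(1+p)\}$. As $\theta$ is non-decreasing, $\theta\ge\theta_\beta$.

Finally, for $\beta'<\beta<1$ in the stated range, $\theta_{\beta'}(0)<\theta_\beta(0)$ and $\theta_{\beta'}(\beta')=1>\theta_\beta(\beta')$. So these functions are pairwise incomparable, and each improves on $\theta_1\equiv1$. ∎

## C Omitted proofs for Section 5

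*Proof of Theorem 5.* A restart requires $2C_1L^4B<T$, so $B$ stays in $[\sqrt T,T]$. Let $B^\star=T\epsilon_m^\star$, and let $\bar B\le2B^\star$ be the first value in the doubling sequence that is at least $B^\star$.

Suppose the copy with parameter $\bar B$ is started, and condition on the past. This copy draws a fresh list and faces an $\mathcal F$-environment, which we extend to $T$ rounds by repeating its last means. By Theorem 1, (1) and (2), its shortfall never exceeds $2C_1L^4\bar B$, except with probability $3T^{-2}$. Outside this event, no later copy is started.

Each copy has shortfall at most $2C_1L^4B+1\le3C_1L^4B$, and the parameters up to $\bar B$ sum to at most $4B^\star$. The expected total shortfall is thus at most $12C_1L^4B^\star+3/T$. ∎

## D Omitted proofs for Section 6

### D.1 Dimensions of the examples

By Lemma 4, a class contained in an $r$-dimensional linear space has $\mathrm{fat}(\epsilon)\le r$, with equality for the whole space. On a finite set, the convex hull of thresholds consists of all non-decreasing $[0,1]$-valued functions, so $\mathrm{fat}(\epsilon)=\lfloor1/(2\epsilon)\rfloor$. For the Lipschitz class and $\epsilon\le1/2$, the shattered sets are the $2\epsilon$-separated sets, by Lemma 4 and Lipschitz extension.

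Now let $\mathcal F$ consist of $d$ functions into $[0,1]$. If its hull shatters $s$ points, then for uniformly random signs,
$$\epsilon s\le\mathbb E\max_{f\in\mathcal F}\sum_g\xi_gf(z^g)\le\sqrt{2s\log d}.$$
Hence
$$\mathrm{fat}(\epsilon)\le\min\{d,\ 2\epsilon^{-2}\log d\}.\tag{8}$$

For a matching class, take the coordinate functions on $[0,1]^d$. Let $s\le\min\{d/2,1/(4\epsilon^2)\}$ be a power of two, and let $H$ be a Hadamard matrix of order $s$. Choose $s$ points on which $2s$ of the functions take the values $(\mathbf 1\pm He_j)/2$, $j\in[s]$. Every sign vector is $\xi=Hu$ with $\|u\|_1\le\sqrt s$. So the hull contains $\mathbf 1/2+\xi/(2\sqrt s)$, and $\mathrm{fat}(\epsilon)\ge s$.

### D.2 Proof of Theorem 6: upper bound

Sample $k=\lceil C\sigma^{-1}\epsilon^{-2}\log^3(2/(\sigma\epsilon))\rceil$ rows and $k$ columns, independently and uniformly. Condition on the columns, and let $\mathcal Y$ be the set of vectors $(\mathbf 1+Gw)/2$ with $w$ a distribution on them.

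Apply Lemma 2, with $T=k$ and the bound (8), at each scale $\gamma_a=2^a\epsilon/16\le1$. Then use (5) with $g=2\gamma_0$ and $M=\max_{j\le k}y(I_j)$. With probability at least $1-k^{-3}$, every $y\in\mathcal Y$ satisfies
$$\mathrm{top}_{\sigma n}(y)\le M+\frac\epsilon8+O\Big(\sum_a\frac{\log^3k}{\sigma k\gamma_a}\Big)\le M+\frac\epsilon4.$$
So against any strategy on the sampled columns, a smooth deviation gains at most $\epsilon/2$ more in $G$ than the best sampled row. The same holds with the players exchanged.

Any pair with duality gap at most $\epsilon/2$ in the sampled $k\times k$ game therefore satisfies (3). By [18], such a pair can be found with probability $0.9$ from $O(k\epsilon^{-2}\log k)$ entries. ∎

### D.3 Proof of Theorem 6: lower bound

Let $\Delta=5\epsilon\le1/2$ and $\pi=2\sigma$. Each row is *good* independently with probability $\pi$. Given these labels, the entries are independent signs, with mean $\Delta$ in good rows and mean $0$ elsewhere. Consider an algorithm that queries at most $Q\le c\sigma^{-1}\epsilon^{-4}$ distinct entries and outputs $(x,w)$. Its transcript includes its random seed. Let $x_{\rm good}$ be the mass that $x$ puts on good rows. We let $n\to\infty$ with $\sigma,\epsilon,Q$ fixed, and put $m=\lceil\sigma n\rceil$.

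**Step 1: two smooth deviations.** Condition on the labels and the transcript. The unqueried entries remain independent with their original laws. With probability $1-o(1)$, there are $m$ good rows with no queried entry. Playing uniformly on them and applying Hoeffding's inequality gives $\mathrm{top}_{\sigma n}(Gw)\ge\Delta-o(1)$ with probability $1-o(1)$.

For columns $j$ with no queried entry, the variables $Z_j=-(G^\top x)_j\in[-1,1]$ are i.i.d., with mean $-\Delta x_{\rm good}$ and variance $\nu^2\ge\frac34\|x\|_2^2$. Each entry has kurtosis at most $7/3$, so $Z_j$ has fourth central moment at most $3\nu^4$. Hölder's inequality gives $\mathbb E|Z_j-\mathbb EZ_j|\ge\nu/\sqrt3\ge\|x\|_2/2$. For two such columns, Jensen's inequality then gives
$$\mathbb E\max\{Z_j,Z_{j'}\}=\mathbb EZ_j+\tfrac12\mathbb E|Z_j-Z_{j'}|\ge-\Delta x_{\rm good}+\|x\|_2/4.$$
Take $m$ disjoint pairs of such columns, and play uniformly on the better column of each pair. By Hoeffding's inequality again, with probability $1-o(1)$,
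$$\mathrm{top}_{\sigma n}(Gw)+\mathrm{top}_{\sigma n}(-G^\top x)\ge\Delta(1-x_{\rm good})+\|x\|_2/4-o(1).\tag{9}$$

**Step 2: few good rows are found.** The posterior of the labels is a product measure. Let $P_i$ be the posterior probability that row $i$ is good. An answer $b\in\{\pm1\}$ in that row changes it by
$$\frac{\Delta bP_i(1-P_i)}{1+\Delta bP_i},$$
which is at most $\Delta P_i$ in absolute value. *Flag* the row when $P_i$ first reaches $2\pi$. At that time $P_i\le3\pi$.

The martingale $P_i$, stopped at flagging, starts at $\pi$ and moves by at most $2\pi\Delta$ per query to row $i$. If $Q_i$ counts those queries, its second moment gives
$$\pi^2\,\mathbb P(i\text{ is flagged})\le4\pi^2\Delta^2\,\mathbb EQ_i.$$
The number $S$ of flagged good rows therefore has $\mathbb ES\le3\pi\cdot4\Delta^2Q$. For small enough $c$, Markov's inequality gives $S\le1/(16\Delta^2)$ with probability at least $7/8$.

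Rows that are never flagged have final posterior below $2\pi$. So the mass of $x$ on unflagged good rows has expectation at most $2\pi\le1/16$, and it is at most $1/2$ with probability at least $7/8$.

On both events, the Cauchy–Schwarz inequality gives
$$x_{\rm good}\le\frac12+\sqrt S\,\|x\|_2\le\frac12+\frac{\|x\|_2}{4\Delta}.$$
The right side of (9) is then at least $\Delta/2-o(1)>2\epsilon$, whereas adding the two conditions in (3) bounds the left side by $2\epsilon$. The algorithm thus succeeds with probability at most $1/4+o(1)$ on the random matrix, and so with probability below $2/3$ on some fixed matrix. ∎
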